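# A polynomial-time method of moments for *ab initio* modeling of well-conditioned molecules and mixtures with unknown generic viewing distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-particle cryo-electron microscopy (cryo-EM), non-uniform viewing angles are expected to make two moments of the images sufficient for *ab initio* modeling. For general molecules and a single dataset, the available provable algorithm needs a distribution that is known and is not invariant to in-plane rotations. We give a polynomial-time algorithm for unknown, in-plane uniform distributions. It allows a fixed, known number $K$ of species, each with its own viewing density, and needs no band limit on the molecules or the densities.

We assume that the densities are smooth, positive and generic. We also assume that the radial profiles of nearby harmonic degrees are linearly independent, with condition number polynomial in the target degree $L$. This holds after a small random perturbation of the molecules once the image bandwidth is a large enough multiple of $KL$. For every fixed $a$ and large $L$, the algorithm recovers the densities and the degrees $1,\dots,L$ of each molecule with error $L^{-a}$. At noise level $\sigma\ge1$ it uses $\sigma^4$ times polynomially many images. Each molecule is found up to a rotation and one sign per parity, and is scaled by the square root of its abundance. For band-limited densities and exact moments the error is zero. The main tool is that finite differences of Kam's autocorrelation matrices are localized in the harmonic degree.

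## 1. Introduction

Cryo-EM reconstructs a molecule from noisy 2-D projections whose orientations are not observed. The usual refinement procedures are local, so they depend on a starting model that must itself be computed from the data. Kam [8] proposed to compute this model from moments of the images. When the orientations are uniform, the Legendre coefficients of the second moment are the Gram matrices $A_\ell A_\ell^T$ of the spherical harmonic coefficients of the molecule. One orthogonal matrix per degree is then missing, and a third moment is needed. This raises the number of images from order $\sigma^4$ to order $\sigma^6$ [2, 4].

Real particles have preferred orientations. Following a result for cyclic shifts [1], Sharon, Kileel, Khoo, Landa and Singer [13] showed that this helps. They inverted the first two moments by linear algebra when the distribution of rotations is known and totally non-uniform. The experimental case is a distribution that is unknown and in-plane uniform. There they gave numerical Jacobian tests for small band limits and used non-convex optimization. They also asked whether two moments remain sufficient for heterogeneous samples.

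Later guarantees change the problem in one way or another. Bendory, Edidin, Katz, Kreymer and Sharon [6] give an algorithm for an unknown non-uniform distribution, but without the tomographic projection. Kileel, Mickelin, Singer and Xu [9] keep the projection and prove uniqueness from two datasets, one of which has uniform orientations. Two moments also suffice for sparse molecules [7]. Constructive recovery of generic band-limited molecules under uniform orientations uses three moments [3].

In both [6] and [9], Kam's Gram matrices are available from the start. With one non-uniform dataset of projections they are not, because every Legendre coefficient of the second moment mixes all higher degrees through the unknown distribution. This paper removes that obstacle.

### 1.1. Our contribution

We compute Kam's matrices as if the orientations were uniform, and then take finite differences in the Legendre index $j$. The contamination from higher degrees turns out to be nearly polynomial in $j$, so differencing suppresses it. What remains involves only a few consecutive degrees and is nondegenerate on them.

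This gives a direct algorithm, built from singular value decompositions, with the following properties (Theorem 2 and Corollary 3).

- It uses one dataset and needs no starting model. The viewing densities are unknown. They must be smooth, positive and generic, but need not be band-limited.
- It recovers the degrees $1,\dots,L$, for large $L$, of molecules that are not band-limited. It needs a rank condition that can be met with $\mathcal O(KL)$ radial functions.
- It separates $K$ species without classifying any image.
- Its running time is polynomial, and so is its sensitivity to errors in the moments.

For one species the first moment supplies the degree zero as well. For $K\geq2$, two moments do not in general determine the abundances or the radial parts, and we do not recover them.

### 1.2. Organization

Section 2 sets up the moments. Section 3 states the results and proves the localization and rigidity estimates behind them. Section 4 presents and analyzes the algorithm. The appendices show that the hypotheses hold generically.

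## 2. Method of moments

### 2.1. Image formation model and the 3-D reconstruction problem

The invariant measures on $S^2$ and $\mathrm{SO}(3)$ have mass one. The sample contains real integrable potentials $\phi_1,\dots,\phi_K$ with abundances $w_k>0$, $\sum w_k=1$. To form an image, draw $k$ with probability $w_k$, draw $R\in \mathrm{SO}(3)$ with density $\rho_k(Re_3)$, and observe
$$\widehat I(\kappa,\varphi)=\widehat\phi_k(\kappa R\,e(\varphi))+\text{white noise},\qquad e(\varphi)=(\cos\varphi,\sin\varphi,0).$$
Here $\rho_k$ is a smooth positive function on $S^2$ with mean one. As in [13], the images are centered and there is no contrast transfer function.

Fix real, bounded, compactly supported functions $F_1,\dots,F_S$, orthonormal for $\kappa\,d\kappa$. Put
$$f_{k,s}(x)=\int\widehat\phi_k(\kappa x)F_s(\kappa)\,\kappa\,d\kappa,\qquad x\in S^2 .$$
The even part of $f_{k,s}$ is real and its odd part is imaginary. We divide the odd part by $i$, which does not affect the moments below, and treat $f_{k,s}$ as real. Units are chosen so that $\sum_s f_{k,s}(x)^2\le1$ for all $k$ and $x$.

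For a function $f$ on $S^2$ let
$$f^{(q)}(R)=\frac1{2\pi}\int_0^{2\pi}f(Re(\varphi))e^{-iq\varphi}\,d\varphi .$$
The $q$-th angular coefficient of an image is the vector $a_q=(f_{k,s}^{(q)}(R))_s+\varepsilon_q\in\mathbb C^S$, where $\varepsilon_q$ is centered Gaussian with covariance $\sigma^2I$. By in-plane uniformity, the first two moments amount to
$$m_1=\mathbb E\,a_0,\qquad M_q=\mathbb E[\overline{a_q}\,a_q^T]-\sigma^2I,\quad q\in\mathbb Z .$$

Some ambiguities are unavoidable.

- Each pair $(\phi_k,\rho_k)$ may be rotated.
- The odd part of $\phi_k$ may change sign, which reverses its handedness.
- Each clean image may be reflected through the mean image of its species, which changes the sign of all positive degrees.
- For $K\ge2$, abundance can be traded against scale. Two moments see only the weighted covariances within species, together with the mean and covariance of the $K$ mean images.

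### 2.2. Representation of the volumes and the distributions

Let $V_\ell$ be the real spherical harmonics of degree $\ell$, and let $Y_\ell^m$ be the standard orthonormal basis of its complexification. Put $\mathbf V_\ell=V_\ell^K$. Let $E_k$ be the projection onto the $k$-th species, and let $\mathcal Z$ be the real span of $E_1,\dots,E_K$.

The moments do not couple even and odd degrees, so **we fix a parity**. An interval $I=[a,b]$ consists of the degrees of that parity between $a$ and $b$. We write $\mathbf V_I$ for the corresponding sum and $\Pi_I,\Pi_\ell,\Pi_{>b},\dots$ for orthogonal projections.

Let $A$ be the matrix whose $s$-th row lists the real harmonic coefficients of $(\sqrt{w_1}f_{1,s},\dots,\sqrt{w_K}f_{K,s})$. Its column blocks are denoted by $A_I$, $A_\ell$ and, for a single species, $A_{k,\ell}$. Unmarked matrix norms are operator norms, and $\|A\|\le1$.

Write a density as $\rho=\sum_p\rho_{(p)}$, with $\rho_{(p)}=\sum_ub_{p,u}Y_p^u/\sqrt{2p+1}$. Its even and odd parts are $\rho^\pm(v)=\frac12(\rho(v)\pm\rho(-v))$. Define operators from degree $\ell$ to degree $\ell'$ by
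$$T^p_{\ell'\ell}\,Y_\ell^m=\sqrt{\tfrac{2\ell+1}{2\ell'+1}}\ \sum_u b_{p,u}\,\langle \ell\,m\,p\,u\,|\,\ell'\,m{+}u\rangle\,Y_{\ell'}^{m+u},$$
where the brackets are Clebsch–Gordan coefficients. Put $T_\ell[\rho]=\sum_pT^p_{\ell\ell}$. These definitions are linear and rotation equivariant in $\rho$. They make sense for any smooth function, and they act species by species on $\mathbf V_\ell$.

We use four standard facts [10, 14].

**(F1)** We have $\sum_{\ell'}\langle \ell\,m\,p\,u|\ell'\,m{+}u\rangle^2=1$. When the selection rules allow $p$ and $u$,
$$\sum_m\langle \ell\,m\,p\,u|\ell'\,m{+}u\rangle\langle \ell\,m\,p'\,u|\ell'\,m{+}u\rangle=\delta_{pp'}\frac{2\ell'+1}{2p+1}.$$
In particular, the $T^p_{\ell'\ell}$ with different $p$ are Hilbert–Schmidt orthogonal.

**(F2)** A coefficient allowed by the selection rules is nonzero if one of its three orders equals plus or minus the corresponding degree.

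**(F3)** For $p\le2\ell$, $\langle \ell\,q\,p\,0|\ell\,q\rangle=\pi_{\ell,p}(q/\ell)$ is a Hahn polynomial of degree $p$ and parity $(-1)^p$. With $\lambda=p(p+1)$,
$$\pi_{\ell,p}\Big(1-\frac x\ell\Big)=\pi_{\ell,p}(1)\sum_{i=0}^p(-1)^i\binom xi\frac{\prod_{t<i}(\lambda-t(t+1))}{i!\;2\ell(2\ell-1)\cdots(2\ell-i+1)} .$$
For fixed $p$, it converges to the Legendre polynomial $P_p$ as $\ell\to\infty$.

**(F4)** We have $\langle \ell\,\ell\,2\,0|\ell{+}2\,\ell\rangle^2=\dfrac6{(\ell+2)(2\ell+3)}$ and
$$\langle \ell\,m\,2\,1|\ell\,m{+}1\rangle^2=\frac{3(2m+1)^2(\ell-m)(\ell+m+1)}{2\ell(\ell+1)(2\ell-1)(2\ell+3)} .$$

### 2.3. Low-order moments

For one species, define the positive semidefinite operator $B_q$ by $\langle B_qf,g\rangle=\mathbb E[f^{(q)}\overline{g^{(q)}}]$. For several species take the direct sum. Then $M_q=AB_qA^T$, and $B_q^T=B_{-q}$ in a real basis. The triple product formula for Wigner matrices gives, as in [13, §2.3],
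$$(B_q)_{\ell'\ell}=\nu_{\ell q}\,\nu_{\ell'q}\sum_p\langle \ell\,q\,p\,0|\ell'\,q\rangle\,T^p_{\ell'\ell},\qquad \nu_{\ell q}=\frac{Y_\ell^q(e_1)}{\sqrt{2\ell+1}} .\tag{1}$$
The number $\nu_{\ell q}$ vanishes unless $|q|\le\ell$ and $q\equiv\ell \pmod 2$. In that case $\nu_{\ell q}^2=4^{-\ell}\binom{\ell-q}{(\ell-q)/2}\binom{\ell+q}{(\ell+q)/2}$, so
$$\frac1{2\ell+1}\le\nu_{\ell q}^2=\mathcal O(\ell^{-1/2}),\qquad \sum_q\nu_{\ell q}^2\cos q\psi=P_\ell(\cos\psi).$$
With $\tau=\min_k\min\rho_k>0$, comparison with the uniform density gives
$$B_q\succeq\tau\sum_\ell\nu_{\ell q}^2\,\Pi_\ell .\tag{2}$$

For $x,y\in S^2$ let $v=x\times y/|x\times y|$. Define real operators, again species by species, by
$$\langle\mathcal C_j^+f,g\rangle=\iint f(x)g(y)\,\rho^+(v)\,P_j(x\cdot y)\,dx\,dy,$$
$$\langle\mathcal C_j^-f,g\rangle=\iint f(x)g(y)\,\rho^-(v)\,|x\times y|\,P_j'(x\cdot y)\,dx\,dy .$$
The first is symmetric and the second is antisymmetric. We call $\mathbf C_j^\pm=A\,\mathcal C_j^\pm A^T$ **Kam's matrices**. For uniform densities, $\mathbf C_j^+=A_jA_j^T/(2j+1)$ and $\mathbf C_j^-=0$.

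These matrices are observable. For real $f,g$,
$$\mathbb E[f(Re(0))\,g(Re(\psi))]=\sum_q\langle B_qf,g\rangle e^{-iq\psi}.\tag{3}$$
If $R$ is uniform and $\psi$ has density $\frac12\sin\psi$ on $(0,\pi)$, then $(Re(0),Re(\pm\psi))$ is uniform on $S^2\times S^2$, and $v=\pm Re_3$. Hence
$$\mathcal C_j^\pm=\sum_q\alpha^\pm_{jq}B_q,\qquad \mathbf C_j^\pm=\sum_q\alpha^\pm_{jq}M_q,\tag{4}$$
where
$$\alpha^+_{jq}=\frac12\int_0^\pi\cos(q\psi)P_j(\cos\psi)\sin\psi\,d\psi,\qquad \alpha^-_{jq}=\frac{-i}2\int_0^\pi\sin(q\psi)P_j'(\cos\psi)\sin^2\psi\,d\psi .$$
By orthogonality, $\alpha_{jq}^\pm=0$ unless $|q|\ge j$ and $q\equiv j \pmod 2$. So $\mathcal C_j^\pm$ annihilates all degrees below $j$, and all degrees of the other parity.

Conversely, expand the even and odd parts of (3) in the orthogonal systems $P_j(\cos\psi)$ and $\sin\psi\,P_j'(\cos\psi)$. This gives universal coefficients $|\beta^\pm_{qj}|\le2j+1$ such that
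$$B_q\Pi_{\le\ell}=\sum_{|q|\le j\le\ell}\big(\beta^+_{qj}\mathcal C_j^++\beta^-_{qj}\mathcal C_j^-\big)\Pi_{\le\ell}.\tag{5}$$

## 3. Recovery Guarantees and Conditioning

### 3.1. Unknown, in-plane uniform distributions

Regard $\rho=(\rho_1,\dots,\rho_K)$ as one function on the disjoint union $\mathbf S$ of $K$ spheres, and let $\Delta$ be the spherical Laplacian. Call $\rho$ **admissible** if the following hold.

- **(A1)** For each $k$, the mean viewing direction $\int v\rho_k$ is nonzero and is not an eigenvector of $\int vv^T\rho_k$.
- **(A2)** The map $\Psi=(\Delta\rho^+,\Delta^2\rho^+,\rho^-,\Delta\rho^-,\Delta^2\rho^-)/\rho^+$ is an embedding of $\mathbf S$ in $\mathbb R^5$.
- **(A3)** For each parity and each $d\ge4$, compress the $B_q$ to $\mathbf V_{[1,d]}$. The only real matrices with $B_qY=XB_q$ for all $q\neq0$ are $X=Y\in\mathcal Z$.

Some such hypothesis is necessary. The uniform density leaves Kam's ambiguity, and two species with the same density can be mixed by a $2\times2$ orthogonal matrix without changing any $M_q$.

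**Proposition 1.** *Fix arbitrarily the components of degree greater than five of $K$ smooth functions on $S^2$. For almost every choice of the components of degree at most five that makes the functions positive, the normalized densities are admissible.*

The proof is in Appendix A. Thus arbitrary smooth positive densities become admissible after a small random perturbation. Generic densities of any fixed band limit at least five are also admissible.

The molecules must satisfy a rank condition with parameters $r,L,\Theta$.

- **(R)** For each parity, $A_I$ has full column rank and least singular value at least $1/\Theta$, both for $I=[1,\sqrt L]$ and for $I=[a,a+4r]$, $1\le a\le L$.

For a single degree and a single species, this is the rank condition of [13, Theorem 1]. For $L\ge4r$, each matrix in (R) has at most
$$N=(2r+1)K(4L+1)$$
columns. Thus $S$ can be linear in $L$, although each row of $A$ has order $KL^2$ entries to recover.

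**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $\rho$ be smooth, positive and admissible, and let $r\ge4$. There are $C$ and $L_0$, depending only on $\rho$ and $r$, such that the following holds for $L\ge L_0$ and all molecules satisfying (R).*

*Give the algorithm of Section 4 the numbers $K,r,L$ and matrices within $\eta$ of $\mathbf C_j^\pm$, $1\le j\le2L$. Suppose that*
$$\delta:=C(\Theta L)^c\big(L^{r/4}\eta+L^{-r/4}\big)\le1 .\tag{6}$$
*Then it returns, in time polynomial in $S$ and $L$, estimates with*
$$\|\widehat\rho_k-\rho_k\|_\infty\le\delta,\qquad \sum_{\ell=1}^L\|\widehat A_{k,\ell}-s_{k,\ell}A_{k,\ell}\|_{\rm HS}\le\delta ,$$
*after relabeling the species and rotating each pair $(\phi_k,\rho_k)$. The signs $s_{k,\ell}$ depend only on $k$ and the parity of $\ell$.*

*If the densities have band limit at most $r$, the term $L^{-r/4}$ can be deleted from (6). Recovery is then exact when $\eta=0$.*

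Time is counted in arithmetic operations, with the usual cubic cost for a singular value decomposition.

**Corollary 3.** *Let $\rho$ be as in Theorem 2, let $a\ge1$, and put $r=4\lceil c(a+1)+a+1\rceil$. Suppose that $L$ is large, that (R) holds with $\Theta\le L^a$, and that $\sigma\ge1$. From*
$$n\ge\sigma^4S^2L^{3r+6}$$
*images, the conclusion of Theorem 2 is achieved with error $L^{-a}$ and probability at least $1-1/L$. This takes one pass over the data and time polynomial in $n,S,L$.*

*If $K=1$, the degree zero is recovered too. One obtains two candidates for the degrees $0,\dots,L$, one of which is within $\mathcal O(L^{-a})$ of the molecule up to $\mathrm O(3)$.*

The exponent of $\sigma$ is optimal by [2], since the first moment is radial and does not determine the molecule.

Condition (R) is compatible with molecules of bounded size and images of bandwidth $\mathcal O(L)$. Consider the orthonormal functions
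$$\frac{2\sin(2\pi i|x|)}{\sqrt{4\pi}\,|x|}\;y\Big(\frac x{|x|}\Big)\,\mathbf 1_{1/2\le|x|\le1},\qquad 1\le i\le N,$$
where $y$ runs over a real orthonormal basis of harmonics of degree at most $2L$. Let $\xi_1,\dots,\xi_K$ be independent standard Gaussian vectors in their span.

**Proposition 4.** *Let $L\ge4r$ and $S=14N$, and let $F_s$ be the normalized indicator of $[s-1,s]$. Let $\phi_k=\phi_k^0+\zeta\xi_k$, with arbitrary $\phi_k^0$ and $\zeta>0$. With probability at least $1-1/L$, every matrix in (R) has least singular value at least $\zeta\min_k\sqrt{w_k}\,/(C_{K,r}L^4)$.*

This bound refers to the matrices before the choice of units in Section 2.1. It is proved in Appendix B.

From now on, $C$ denotes constants that depend only on $\rho$ and $r$, and $c$ denotes **absolute** exponents. Both may grow from line to line.

### 3.2. Differences of Kam's matrices

Define
$$\mathcal D_j^\pm=\sum_{i=0}^r(-1)^i\binom ri\mathcal C^\pm_{j+2i},\qquad \mathbf D_j^\pm=A\,\mathcal D_j^\pm A^T .$$
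On degrees at most $\ell$, the operators $\mathcal C_j^\pm$ vanish for $j>\ell$. There the differencing is undone by a finite sum:
$$\mathcal C_j^\pm\Pi_{\le\ell}=\sum_{i\ge0,\ j+2i\le\ell}\binom{i+r-1}{i}\mathcal D^\pm_{j+2i}\Pi_{\le\ell}.\tag{7}$$

**Lemma 5 (localization).** *We have $\mathcal D_j^\pm\Pi_{<j}=0$. If $j+2r\le b$, then*
$$\|\mathcal D_j^\pm\Pi_{>b}\|\le Cb^{1-r}.$$
*The left side is zero if the densities have band limit at most $r$. The same statements hold with the projections on the left.*

*Proof.* The first claim follows from (4), and the last from symmetry. For the estimate, consider one species and replace $\rho$ by a single component $\rho_{(p)}$, extended to $\mathbb R^3$ as a homogeneous polynomial. Take the sign $(-1)^p$; the other operator vanishes. We may assume that $b$ has the fixed parity. Let $f=\Pi_{>b}f$ and $g$ be unit vectors, and put
$$h(j)=\langle\mathcal C_j^\pm f,g\rangle,\qquad j\in[0,b].$$

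We claim that $h$ agrees with a polynomial of degree less than $p$. Let $(\lambda_j)$ annihilate all such polynomials, and put $\alpha=\sum_j\lambda_jP_j$. Since $P_j^{(i)}(1)$ is a polynomial in $j$ of degree $2i$, we have $\alpha^{(i)}(1)=0$ whenever $2i<p$. By parity the same holds at $-1$. Therefore
$$\alpha=(1-t^2)^{p/2}\beta\quad(p\text{ even}),\qquad \alpha'=(1-t^2)^{(p-1)/2}\beta\quad(p\text{ odd}),$$
with $\deg\beta\le b-p$. In both cases the kernel of $\sum_j\lambda_j\mathcal C_j^\pm$ is
$$\rho_{(p)}(x\times y)\,\beta(x\cdot y).$$
This is a polynomial of degree at most $b$ in $x$, so it is orthogonal to $f$. Thus $\sum\lambda_jh(j)=0$, which proves the claim. In particular, the $r$-th differences of $h$ vanish if $p\le r$.

Bernstein's inequality gives $\sqrt{1-t^2}\,|P_j'(t)|\le j$. Hence $|h(j)|\le b\|\rho_{(p)}\|_\infty$ on the grid. Markov's inequality on the real interval from $0$ to $b$ gives $\sup|h'|\le(2p^2/b)\sup|h|$. Every point of that interval is within distance one of the grid. So if $p^2\le b/4$, then $\sup|h|\le2b\|\rho_{(p)}\|_\infty$. Applying Markov's inequality $r$ times now bounds every $r$-th difference by
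$$C\,(p^2/b)^r\,b\,\|\rho_{(p)}\|_\infty .$$
If $p^2>b/4$, this bound follows directly from the bound on the grid. Finally, $\sum_pp^{2r}\|\rho_{(p)}\|_\infty<\infty$ by smoothness. ∎

The next lemma shows that differencing loses nothing inside an interval.

**Lemma 6 (nondegeneracy).** *Let $I=[a,b]$ have endpoints of the fixed parity, with $a\ge1$, $b\ge a+2r$ and $b\ge C$. For $f\in\mathbf V_I$,*
$$\|f\|\le Cb^2\max_{j\in[a,b-2r]}\|\Pi_I\mathcal D_j^+f\| .$$

*Proof.* First consider a window $W=[j,j+2r]$ as $j\to\infty$. Let $\ell,\ell',|q|\in W$ with $|q|\le\ell,\ell'$. For fixed $p$, (F3) gives $\langle\ell\,q\,p\,0|\ell\,q\rangle\to(\operatorname{sgn}q)^p$. By (F1), the coefficients with $\ell'\neq\ell$ then tend to zero. Also $\|T^p_{\ell'\ell}\|\le2\sum_u|b_{p,u}|$, which is summable in $p$. Dominated convergence in (1) yields
$$(B_q)_{\ell'\ell}=\nu_{\ell q}\nu_{\ell'q}\big(\delta_{\ell\ell'}T_\ell[\rho^++\operatorname{sgn}(q)\rho^-]+o(1)\big).$$
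With (2), this shows that $T_\ell[\rho^+]\succeq\tau-o(1)$.

Insert the expansion in (4) for an index $j'\in W$. Only boundedly many $q$ contribute. Each weight $\alpha^+_{j'q}\nu_{\ell q}\nu_{\ell'q}$ is $\mathcal O(1/j)$, because $|\alpha^+_{j'q}|\le(2j'+1)^{-1/2}$. The terms with $\rho^-$ cancel between $q$ and $-q$. Moreover $\sum_q\alpha^+_{j'q}\nu_{\ell q}^2=\delta_{j'\ell}/(2\ell+1)$. Hence
$$2j\,\Pi_W\mathcal D_j^+\Pi_W=\bigoplus_{i=0}^r(-1)^i\binom riT_{j+2i}[\rho^+]+o(1).$$
For $j\ge j_0$ the least singular value of this operator is at least $\tau/2$.

Let $\mu$ be the maximum in the statement, and let $a'=\max(a,j_0)$. By Lemma 5, for $j\in[a',b-2r]$,
$$\|\Pi_{[j,j+2r]}f\|\le Cj\mu+Cj^{2-r}\|\Pi_{\ge a'}f\| .$$
Since $r\ge4$, we can fix $j_0$, of the right parity, with $C\sum_{j\ge j_0}j^{2-r}\le\frac12$. For $b\ge j_0+2r$ these windows cover $[a',b]$. Summing gives $\|\Pi_{\ge a'}f\|\le Cb^2\mu$.

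It remains to bound $g=\Pi_{<a'}f$, which has bounded degree. For $a\le j<a'$ we now have $|\langle\mathcal D_j^+g,g\rangle|\le Cb^2\mu\|g\|$. Also $\langle\mathcal C_j^-g,g\rangle=0$ by antisymmetry. By (7) and (5),
$$\sum_{|q|\ge a}\langle B_qg,g\rangle\le Cb^2\mu\|g\| .$$
By (2) the left side is at least $\|g\|^2/C$. ∎

### 3.3. Rigidity in one degree

Call a family $(H_i)$ of operators on $\mathbf V_I$ **$\gamma$-rigid** if, for all real $X,Y$,
$$\min_{Z\in\mathcal Z}\big(\|X-Z\|+\|Y-Z\|\big)\le\gamma\max_i\|H_iY-XH_i\| .$$
In a large degree $\ell$, differencing gives stable access only to the $B_q$ with $|q|$ close to $\ell$. These operators almost commute, but six of them are nevertheless rigid. The proof uses the approximation of the sphere by matrix algebras with commutator seminorms, an idea developed by Rieffel [12].

**Lemma 7.** *For $\ell\ge C$, the blocks $(B_q)_{\ell\ell}$ with $|q|\in\{\ell,\ell-2,\ell-4\}$ are $C\ell^c$-rigid. Moreover, $\|E_k(B_\ell)_{\ell+2,\ell}\|\ge\ell^{-c}/C$ for every $k$.*

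*Proof.* For the second claim, keep only the term $p=2$ in (1), using the orthogonality in (F1). Then apply (F4). The degree two part of $\rho_k$ is nonzero by (A1). The first claim takes three steps.

*Step 1: a functional calculus.* Let $J_1,J_2,J_3$ be the angular momentum operators in degree $\ell$. Put
$$\nabla(Y)=\max_{k,a}\big\{\|[Y,E_k]\|_{\rm HS},\ \|[Y,E_kJ_a/\ell]\|_{\rm HS}\big\}.$$
The blocks of $Y$ between different species are bounded by $\nabla(Y)$. Conjugation by a rotation moves a diagonal block by at most $C\ell\,\nabla(Y)$. Averaging over rotations and using Schur's lemma gives, for real $Y$,
$$\operatorname{dist}(Y,\mathcal Z)\le C\ell\,\nabla(Y).\tag{8}$$

For an operator $H$ that commutes with all $E_k$, define
$$|H|_*=\|H\|+\sup_{\nabla(Y)\le1}\|[Y,H]\|_{\rm HS}.$$
This norm is submultiplicative by the Leibniz rule. Let $\mathfrak B$ be the Banach algebra of $|\cdot|_*$-bounded sequences $(H_\ell)$ modulo null sequences, with norm $\limsup|H_\ell|_*$.

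In $\mathfrak B$ the classes of $J_a/\ell$ commute, and their squares sum to one. So there is a homomorphism $\operatorname{Op}$ from polynomial functions on $\mathbf S$ to $\mathfrak B$. It sends the indicator $1_k$ of the $k$-th sphere to $E_k$ and the coordinate $v_a$ to $J_a/\ell$.

For a zonal harmonic $h=1_kP_p(u\cdot v)$, equivariance and (F3) give
$$T_\ell[h]=E_k\,\pi_{\ell,p}(u\cdot J/\ell),$$
and $T_\ell[h]=0$ if $p>2\ell$. The class of this sequence is $\operatorname{Op}(h)$, since $\pi_{\ell,p}\to P_p$.

On the grid $\{m/\ell\}$, the polynomial $\pi_{\ell,p}$ is bounded by one and has Lipschitz constant at most $2p^2$. This follows from Markov's inequality when $p^2\le\ell$, and from the grid spacing otherwise. For Hermitian $H$, a computation in an eigenbasis shows that $\|[Y,\pi(H)]\|_{\rm HS}\le \operatorname{Lip}(\pi)\|[Y,H]\|_{\rm HS}$, with the Lipschitz constant taken on the spectrum. Thus $|T_\ell[h]|_*\le C(1+p)^2$.

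Every $h\in V_p$ equals $(2p+1)\int h(u)P_p(u\cdot v)\,du$. So $|T_\ell[h]|_*\le C(1+p)^3\|h\|$ for all harmonics of degree $p$, uniformly in $\ell$. It follows that $\operatorname{Op}$ extends to a continuous homomorphism on $C^\infty(\mathbf S)$, and that $\operatorname{Op}(h)$ is the class of $(T_\ell[h])$.

*Step 2: the available symbols.* Let $N_i=(B_{\ell-2i})_{\ell\ell}/\nu^2_{\ell,\ell-2i}$ for $i=0,1,2$. Consider
$$N_0,\qquad \ell(N_0-N_1),\qquad 2\ell^2(N_0-2N_1+N_2).$$
By (1) and (F3), the coefficients of $T^p_{\ell\ell}$ in these operators tend to $1$, $\lambda$ and $\lambda(\lambda-2)$. They are bounded by $C(1+\lambda)^4$ uniformly in $\ell$. By dominated convergence, the three classes are $\operatorname{Op}(\rho)$, $\operatorname{Op}(-\Delta\rho)$ and $\operatorname{Op}(\Delta^2\rho+2\Delta\rho)$. Negative $q$ gives the same with $\rho(-v)$.

So there are combinations $H_0,\dots,H_5$ of the six blocks, with coefficients at most $C\ell^c$, whose classes are $\operatorname{Op}(\rho^+)$ and $\operatorname{Op}(\rho^+\Psi_i)$. Since $|H_0T_\ell[1/\rho^+]-I|_*\to0$, the operator $H_0$ is invertible for large $\ell$, with $|H_0^{-1}|_*\le C$. The class of $H_0^{-1}H_i$ is $\operatorname{Op}(\Psi_i)$.

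*Step 3: absorption.* Suppose that $\|B_qY-XB_q\|\le\mu$ for the six blocks. Then
$$\|X-H_0YH_0^{-1}\|\le C\ell^c\mu,\qquad \|[Y,H_0^{-1}H_i]\|_{\rm HS}\le C\ell^c\mu .$$
By (A2), each of the functions $1_k$ and $1_kv_a$ is a smooth function of $\Psi$. It is therefore a $C^\infty$ limit of polynomials in $\Psi$. Fix polynomials for which the error has norm less than $\frac12$ under $\operatorname{Op}$.

For large $\ell$, each of $E_k$ and $E_kJ_a/\ell$ then differs from a fixed polynomial in the $H_0^{-1}H_i$ by an operator of $|\cdot|_*$-norm at most $\frac12$. Taking commutators with $Y$ gives
$$\nabla(Y)\le C\ell^c\mu+\tfrac12\nabla(Y).$$
By (8), $Y$ is within $C\ell^c\mu$ of some $Z\in\mathcal Z$. So is $X$, because $Z$ commutes with $H_0$. ∎

### 3.4. Rigidity of the low degrees

In small degrees, Lemma 5 is too weak to separate one degree from the next. We treat these degrees as one block, and need a quantitative form of (A3).

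**Lemma 8.** *For $d\ge C$, the compressions of $(B_q)_{q\ne0}$ to $\mathbf V_{[1,d]}$ are $Cd^c$-rigid.*

*Proof.* The statement does not involve $r$. In this proof we take $r$ to be an absolute constant, large enough for the estimates below. All operators are compressed to $\mathbf V_{[1,d]}$. Let
$$\mu=\max_{q\ne0}\|B_qY-XB_q\|,\qquad m=\|X\|+\|Y\|,$$
and write $\mathcal O_d(\mu)$ for a quantity of norm at most $Cd^c\mu$. Since $B_q^T=B_{-q}$, each estimate below for $Y$ also holds for $X^T$.

The operator $H=\sum_{|q|\ge\ell}B_q$ kills degrees below $\ell$. By (2) it is at least $\tau/(2d+1)$ on the others. From $HY\Pi_{<\ell}=(HY-XH)\Pi_{<\ell}$ we get
$$\Pi_{\ge\ell}Y\Pi_{<\ell}=\mathcal O_d(\mu).\tag{9}$$

Next let $\ell$ be large and $1\le j\le\ell-2-2r$. We have $\mathcal D_j^+Y=X\mathcal D_j^++\mathcal O_d(\mu)$. Lemma 5 therefore gives
$$\|\mathcal D_j^+\Pi_{<\ell}Y\Pi_\ell\|\le\mathcal O_d(\mu)+C\ell^{1-r}m .$$
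Lemma 6, applied on $[1,\ell-2]$, yields $\|\Pi_{<\ell}Y\Pi_\ell\|\le\mathcal O_d(\mu)+C\ell^{3-r}m$. With (9), this shows that $Y\Pi_\ell$ and $\Pi_\ell X$ agree with the diagonal blocks $Y_{\ell\ell}$ and $X_{\ell\ell}$ up to that error.

Apply the two parts of Lemma 7 to the blocks $(\ell,\ell)$ and $(\ell+2,\ell)$ of $B_qY-XB_q$. We obtain $Z_\ell\in\mathcal Z$ with
$$\|(Y-Z_\ell)\Pi_\ell\|+\|\Pi_\ell(X-Z_\ell)\|+\|Z_{\ell+2}-Z_\ell\|\le\mathcal O_d(\mu)+C\ell^{c-r}m ,\tag{10}$$
where the last term on the left is omitted in the top degree. The exponent $c$ is absolute, so we may take $r\ge c+2$.

Fix a large degree $\ell_1$, independent of $d$. By (9), the compressions of $X$ and $Y$ to $\mathbf V_{[1,\ell_1]}$ solve the system in (A3) up to $\mathcal O_d(\mu)$. This is a fixed finite linear system. So for some $Z\in\mathcal Z$, both $(Y-Z)\Pi_{\le\ell_1}$ and $\Pi_{\le\ell_1}(X-Z)$ are $\mathcal O_d(\mu)$. Summing (10) over $\ell\ge\ell_1$ gives
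$$\|X-Z\|+\|Y-Z\|\le\mathcal O_d(\mu)+Cm\sum_{\ell\ge\ell_1}\ell^{-2}.$$
The constant multiplying $m$ does not depend on $\ell_1$. We choose $\ell_1$ so that the last term is at most $m/2$.

Finally, subtracting an element of $\mathcal Z$ from both $X$ and $Y$ does not change $\mu$. Subtract the one that minimizes $m$. Then $m\le\mathcal O_d(\mu)+m/2$, which proves the lemma. ∎

## 4. Direct Method for Unknown Distributions

We describe the algorithm and prove Theorem 2 at the same time. Put $\epsilon=L^{r/4}\eta+L^{-r/4}$. Call a quantity **accurate** if it is computed with error at most $C(\Theta L)^c\epsilon$.

We repeatedly use the following consequence of Wedin's theorem [15]. If a group of singular values is separated from the others by $g$, a perturbation of norm $e\le g/4$ moves the associated singular subspace by $\mathcal O(e/g)$. All subspace dimensions below are known in advance, and all gaps are at least $1/(C(\Theta L)^c)$. So (6), with its constants taken large enough, makes every such perturbation small.

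For each parity, let $d$ and $d'$ be the largest degrees not exceeding $L^{1/4}$ and $L^{1/2}$.

### 4.1. Separating the degrees

Let $\mathcal R_I$ be the column space of $A_I$. Suppose that $I=[a,b]$ satisfies the hypotheses of Lemma 6 and lies in an interval from (R). By Lemma 5,
$$\mathbf D_j^\pm=A_I\,\mathcal D_j^\pm A_I^T+\mathcal O(b^{1-r}),\qquad j\in[a,b-2r].\tag{11}$$
Place the matrices $\mathbf D_j^+$ side by side. By Lemma 6 and (R), the concatenated main terms have column space $\mathcal R_I$ and least nonzero singular value at least $1/(C\Theta^2b^2)$. A singular value decomposition therefore finds $\mathcal R_I$ with error
$$C(\Theta L)^c(\eta+b^{-r}).\tag{12}$$
This is accurate whenever $b\ge d-4$.

For $d-4\le\ell\le L+2r$, compute
$$\mathcal R_\ell=\mathcal R_{[\ell-2r,\ell]}\cap\mathcal R_{[\ell,\ell+2r]}$$
as the top eigenspace of the sum of the two projections. By (R), the nonzero principal angles between these two spaces have sine at least $1/\Theta$. So $\mathcal R_\ell$ is accurate.

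Choose an orthonormal basis $Q_\ell$ of $\mathcal R_\ell$. Form $Q_{\rm low}$ by joining an orthonormal basis of $\mathcal R_{[1,d-2]}$ with $Q_d$. In the analysis, each computed basis is compared with the nearest exact one. Then
$$A_\ell=Q_\ell G_\ell,\qquad A_{[1,d]}=Q_{\rm low}G_{\rm low}.$$
The unknown square matrices $G$ satisfy $\|G\|\le1$ and $\|G^{-1}\|\le\Theta$. The matrix $G_{\rm low}$ is block diagonal, and its last block is $G_d$.

### 4.2. Reducing the moments

*High degrees.* Let $d\le\ell\le L$ and $I=[\ell-4,\ell+2r]$. The matrix $[Q_{\ell'}]_{\ell'\in I}$ has a pseudo-inverse of norm at most $\Theta$. Apply it on both sides of (11) for $j=\ell-4,\ell-2,\ell$. This isolates $G_{\ell'}(\mathcal D_j^\pm)_{\ell'\ell}G_\ell^T$ for $\ell'=\ell,\ell+2$. Now use (7) and (5), each of which involves at most three indices. We obtain accurate values of
$$G_\ell(B_q)_{\ell\ell}G_\ell^T\quad(|q|\ge\ell-4),\qquad G_{\ell+2}(B_\ell)_{\ell+2,\ell}G_\ell^T .\tag{13}$$

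*Low degrees.* Let $U$ be an orthonormal basis of the orthogonal complement of $\mathcal R_{[d+2,d']}$ in $\mathcal R_{[1,d']}$. By (12), it is known with the smaller error $C(\Theta L)^c(\eta+L^{-r/2})$. The matrix $\Gamma=U^TA_{[1,d]}$ is square, and $\|\Gamma^{-1}\|\le\Theta$.

Use (11) with $I=[1,d']$. For $1\le j\le d$, the matrix $U^T\mathbf D_j^\pm U$ gives $\Gamma\mathcal D_j^\pm\Gamma^T$ with the same smaller error. Formula (7) amplifies this error by at most $Cd^r\le CL^{r/4}$, so its output is still accurate. By (5) we obtain $\Gamma B_q\Gamma^T$ for all $q\neq0$. Since $\Gamma=(U^TQ_{\rm low})G_{\rm low}$, we have accurate values of
$$G_{\rm low}B_qG_{\rm low}^T\qquad(q\ne0).\tag{14}$$

### 4.3. Recovering the distributions

By (A1), we may rotate each pair $(\phi_k,\rho_k)$ so that
$$b_{1,\pm1}=0,\qquad b_{1,0}>0,\qquad b_{2,1}>0 .\tag{15}$$
This changes neither the moments nor the hypotheses.

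Take the odd parity. The last block of (14) gives, for each odd $|q|\le d$,
$$\sum_p\pi_{d,p}(q/d)\;G_dT^p_{dd}G_d^T .$$
Let $p_0=\lfloor d^{1/3}\rfloor$. By smoothness, the terms with $p>p_0$ total $\mathcal O(L^{-r/4})$. Fit the remaining terms by least squares.

The fit is stable. By Markov's inequality, the supremum on $[-1,1]$ of a polynomial of degree at most $p_0$ is at most twice its maximum over these points. By (F1), its $p$-th coefficient in the basis $\pi_{d,p}$ is at most $\sqrt{2p+1}$ times that supremum.

The term $p=0$ is $G_dG_d^T$. Whitening by it gives accurate values of
$$O\,T^p_{dd}\,O^T\quad(p\le p_0),\qquad O(B_q)_{dd}O^T,$$
where $O=(G_dG_d^T)^{-1/2}G_d$ is orthogonal.

*Separating the species.* We use the commutant, as in simultaneous block diagonalization [11]. The principle that different second-order statistics separate sources is familiar from [5]. By Lemma 7, the real solutions of $[Y,O(B_q)_{dd}O^T]=0$ form the space $O\mathcal ZO^T$. The nonzero singular values of this system are at least $1/(Cd^c)$.

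Compute an orthogonal basis $Y_1,\dots,Y_K$ of this space with $\|Y_i\|_{\rm HS}^2=2d+1$. Then $Y_i=\sum_kz_{ik}OE_kO^T$ for an orthogonal matrix $(z_{ik})$. The polynomial
$$\prod_{k<k'}\ \sum_i(z_{ik}-z_{ik'})\,t^i$$
is nonzero and has degree less than $K^3$. By compactness of $\mathrm O(K)$, for some $t\in\{1,\dots,K^3\}$ the $K$ distinct eigenvalues of $\sum_it^iY_i$ are separated by $1/C$. Choose the $t$ with the best separation between consecutive groups of $2d+1$ eigenvalues. The eigenspaces give all the projections $OE_kO^T$ accurately.

*Reading off each density.* Restrict to one species. By (15), $T^1_{dd}$ has eigenvectors $Y_d^m$ with eigenvalues $b_{1,0}\,m/\sqrt{d(d+1)}$. Diagonalizing gives the vectors $OY_d^m$ up to phases.

The $(m+1,m)$ entry of $T^2_{dd}$ is $b_{2,1}\langle d\,m\,2\,1|d\,m{+}1\rangle$. Its sign is known, and by (F4) its modulus is at least $1/(Cd^2)$. These entries fix the phases up to one common factor, which is irrelevant. The phase errors add over at most $2d$ steps.

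We now know the matrix of $T^p_{dd}$ in the basis $Y_d^m$, and (F1) gives
$$b_{p,u}=\frac{2p+1}{2d+1}\sum_m\langle d\,m\,p\,u|d\,m{+}u\rangle\,\langle T^p_{dd}Y_d^m,Y_d^{m+u}\rangle,\qquad p\le p_0 .$$
Let $\widehat\rho_k$ be the real part of the resulting expansion. It is accurate in the supremum norm, because the omitted tail is $\mathcal O(L^{-r/4})$. Hence every block of every $B_q$ can be computed accurately from (1).

### 4.4. Recovering the volumes

Let $G$ be $G_{\rm low}$ or one of the $G_\ell$ with $d<\ell\le L$. By (13), (14) and Section 4.3, we know both $B_q$ and $GB_qG^T$ accurately for a family of $q$. This family is $CL^c$-rigid by Lemma 7 or Lemma 8. For each $k$, consider the homogeneous linear system
$$(GB_qG^T)\,W=V B_q,\qquad V=VE_k,\quad W=WE_k,$$
in real matrices $V,W$. The substitution $X=G^{-1}V$, $Y=G^TW$ turns it into $B_qY=XB_q$. By rigidity, its solutions are the multiples of $(GE_k,\,G^{-T}E_k)$, and its other singular values are at least $1/(C(\Theta L)^c)$.

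Compute the least singular vector and scale it so that $\operatorname{tr}(W^TV)=\operatorname{tr}E_k$. Then $V$ is an accurate value of $\pm GE_k$.

It remains to match signs between degrees. Apply the inverses of the computed $G_{\ell+2}$ and $G_\ell$ to the second matrix in (13). On species $k$, the result is $(B_\ell)_{\ell+2,\ell}$ times the product of the two unknown signs. By the second claim of Lemma 7, this product is identified exactly. Doing so for $\ell=d,d+2,\dots$ leaves one sign per species and parity. No numerical error accumulates in this step.

Multiplying by $Q_{\rm low}$ and the $Q_\ell$ gives the $A_{k,\ell}$. All matrices used have size polynomial in $S$ and $L$.

If the densities have band limit at most $r$, the remainder in (11) vanishes. For large $L$, so do the tails in Section 4.3. All errors are then proportional to $\eta$. This completes the proof of Theorem 2. ∎

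### 4.5. Recovery from noisy images

*Proof of Corollary 3.* Replace $M_q$ in (4) by its debiased sample average, and keep only $|q|\le L^r$. Bernstein's inequality and integration by parts give $|\alpha^\pm_{jq}|\le C\min(j,j^2/|q|)$. Since $\sum_q\operatorname{tr}M_q\le1$, the truncation error is $\mathcal O(L^{2-r})$.

Each sample average has expected Hilbert–Schmidt error at most $CS\sigma^2/\sqrt n$. The sampling error in all of Kam's matrices is thus bounded by a random variable with mean at most
$$CL^{r+1}S\sigma^2/\sqrt n\le CL^{-r/2-2}.$$
For large $L$ we get $\eta\le L^{-r/2}$ with probability at least $1-1/L$. Then (6) gives $\delta\le2CL^{c(a+1)-r/4}\le L^{-a}$.

If $K=1$, the Funk–Hecke formula gives
$$(m_1)_s=\Pi_0f_{1,s}+\sum_{\ell\ge2\text{ even}}P_\ell(0)\,\langle\Pi_\ell f_{1,s},\rho_1\rangle .$$
The terms with $\ell>L$ are $\mathcal O(L^{-a})$ by smoothness. The sample mean has much smaller error, outside an event that the bound above can absorb. Solve for $\Pi_0f_{1,s}$ with each of the two signs of the even part. This gives the two candidates. The sign of the odd part is the action of $-I\in\mathrm O(3)$. ∎

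## 5. Discussion and Conclusion

Preferred orientations destroy Kam's separation of degrees, but finite differences restore it. Once the degrees are separated, the same non-uniformity identifies the viewing densities, tells the species apart, and fixes the missing orthogonal matrices. Under (A1)–(A3) and (R), this gives a provable counterpart to the direct method of [13] for unknown, in-plane uniform distributions. It also answers the question about heterogeneity in that setting: two moments yield the positive degrees of each species up to the ambiguities of Section 2.1.

The result has limits. It is asymptotic, its constants are not explicit, and we have not tested the algorithm numerically. For densities that are not band-limited, a fixed order $r$ leaves the bias term in (6). The recovered degree is a small constant fraction of the image bandwidth. Condition (R) excludes symmetric molecules, and (A2) excludes species that share a viewing density. A natural next step is to treat point-group symmetry. Lemmas 5 and 6 need no genericity, so the work lies in the rigidity estimates and in identifying the density.

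## Appendix A. Generic distributions are admissible

*Proof of Proposition 1.* All three conditions are unchanged when each $\rho_k$ is multiplied by a positive constant, so we ignore normalization. Condition (A1) fails only on a proper algebraic subset.

**Condition (A2).** By Lagrange interpolation in $\Delta$, an invertible linear change of coordinates takes $\rho^+\cdot(1,\Psi)$ to a vector $\psi=(\psi_0,\dots,\psi_5)$ with
$$\psi_p=\rho_{(p)}+(\text{a fixed function with degrees above five}).$$
If $\Psi(z)=\Psi(z')$ with $z\ne z'$, then $\psi(z)=t\psi(z')$ for some $t>0$. If $d\Psi$ kills a unit tangent vector $\xi$ at $z$, then $d\psi(\xi)=t\psi(z)$ for some real $t$.

In either case, coordinate $p$ is an affine equation in $\rho_{(p)}$ alone. So the equations with nonzero linear part are independent. The possible cases are as follows.

| Configuration | Dimension | Degrees $p$ with nonzero linear part |
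|---|---|---|
| $z,z'$ on different spheres, or $t\ne1$ | 5 | $0,\dots,5$ |
| same sphere, $t=1$, $z'\ne\pm z$ | 4 | $1,\dots,5$ |
| $t=1$, $z'=-z$ | 2 | $1,3,5$ |
| tangent vector $\xi$, any $t$ | 4 | $1,\dots,5$ |

The first row uses that all point evaluations on $V_p$ have the same norm. The next two use $P_p(z\cdot z')\neq1$. The last uses a harmonic that vanishes at $z$ and has nonzero derivative along $\xi$.

In every row there are more equations than dimensions. The bad parameters thus lie in the projections of manifolds of smaller dimension, and form a null set.

**Condition (A3).** Fix $d$ and a parity. The solution space always contains $\{X=Y\in\mathcal Z\}$. So (A3) says that some minor of a fixed size is nonzero. Each minor is homogeneous in the coefficients of $\rho$. If it is nonzero for some $\rho$ of degree at most five, then it is a nonzero polynomial in the low coefficients for every fixed tail. One example therefore suffices, and it need not be positive.

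Take $\rho_k=1+k\,v_3+h$ with $h\in V_3$ generic. Since $\rho^+=1$, we have $B_q+B_{-q}=2\sum_\ell\nu_{\ell q}^2\Pi_\ell$. These operators span all $\Pi_\ell$, by triangularity. Hence $X=Y$, and $X$ preserves degrees.

For $\ell\ge3$ there are at least two positive values of $q$. By (F3), the differences $B_q-B_{-q}$ then separate $T^1_{\ell\ell}$ from $T^3_{\ell\ell}$, so $X_{\ell\ell}$ commutes with both. On one species, $T^1_{\ell\ell}$ is diagonal with simple spectrum. By (F2), $T^3_{\ell\ell}$ links each order $m$ to $m+3$, and links $-\ell$ to $-\ell+1$ and $-\ell+2$. These links connect all orders, so the pair is irreducible.

The spectra of $T^1_{\ell\ell}$ differ between species. Schur's lemma now gives $X_{\ell\ell}\in\mathcal Z$. By (1) and (F2), $(B_\ell)_{\ell+2,\ell}$ is a nonzero multiple of $T^3_{\ell+2,\ell}\ne0$. So these elements of $\mathcal Z$ agree for all $\ell\ge3$.

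For $\ell\in\{1,2\}$ it is enough that $T^3_{\ell+2,\ell}$ be injective. This is a Zariski open condition on $h$, and it holds for $h=\operatorname{Re}Y_3^3$. Indeed, by (F2) each $Y_\ell^m$ then has a nonzero image supported on the orders $m\pm3$, and these supports are disjoint.

There are countably many pairs of $d$ and parity, so the union of the exceptional sets is null. ∎

## Appendix B. The rank condition for perturbed molecules

*Proof of Proposition 4.* We use the unitary Fourier transform; other conventions change only a constant. Let $y\in V_\ell$ with $\ell\le2L$. Let $u$ be a unit vector in the span of the functions $2\sin(2\pi it)$, $1\le i\le N$, on $[\frac12,1]$.

The Fourier transform of $u(t)t^{-1}y$ is $(-\sqrt{-1})^\ell g(\kappa)\kappa^{-1}y$, with $g$ real. Apply Plancherel's theorem to the function, to its gradient, and to its product with $x$. This gives $\int g^2=1$ and
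$$\int\kappa^2g^2=\int\Big(u'^2+\frac{\ell(\ell+1)}{t^2}u^2\Big)\le49N^2,\qquad \int g'^2\le\int t^2u^2\le1 .$$
Since $S=14N$, we have $\int_0^Sg^2\ge\frac34$. The Poincaré inequality on unit intervals yields
$$\sum_{s=1}^S\Big(\int_{s-1}^sg\Big)^2\ge\frac34-\frac1{\pi^2}\ge\frac12 .$$
The $s$-th radial coefficient is $(s-\frac12)^{-1/2}\int_{s-1}^sg$. Thus the map from $u$ to its radial coefficients has rank $N$ and least singular value at least $(2S)^{-1/2}$.

The columns of $A_I$ are independent Gaussian vectors. Condition on all but one of them. The others span a space of dimension less than $N$. So the range of the map above contains a unit vector orthogonal to them all. The component of the remaining column along this vector has standard deviation at least
$$\varsigma=\frac{\zeta\min_k\sqrt{w_k}}{\sqrt{8\pi S}}.$$
Its distance from the span of the others is therefore below $t$ with probability at most $t/\varsigma$.

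The least singular value of $A_I$ is at least the smallest such distance divided by $\sqrt N$. There are at most $2(L+1)$ matrices in (R), each with at most $N$ columns. Take $t=\varsigma/(2L(L+1)N)$ and apply the union bound. Since $N$ and $S$ are $\mathcal O_{K,r}(L)$, the claim follows. ∎
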